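\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mc}{\mathrm{mc}}

\title{Information Design with Framing:\\ The Complexity of Every Belief Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender who can frame a decision chooses both a signaling scheme and the receiver's prior, the latter from a convex set $B$ of inducible beliefs. D\"utting et al.\ introduced this model, asked when it is tractable, and left the complexity of the joint choice open. We classify the complexity for every polyhedral belief space. The governing parameter is the \emph{framing dimension} $d_\gamma(B)$, the largest number of states whose relative weights can be raised independently by a factor $1+\gamma$. An exactly obedient, $\eps$-optimal policy can be found in time exponential in $d_{\eps/10}(B)$, up to logarithmic factors in the exponent. Under non-uniform Gap-ETH, time exponential in $d_{O(\eps)}(B)$ is necessary for \emph{each} $B$. This determines which belief spaces admit a QPTAS and, when framing effects are bounded, which admit a PTAS. Optimizing the framing alone is governed instead by the linear dimension of $B$. Finally, exact joint optimization is complete for the existential theory of the reals on every belief space of polynomial linear dimension. The same argument shows that the classical sum-of-linear-ratios problem is $\ER$-complete.
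\end{abstract}

\section{Introduction}

In Bayesian persuasion \cite{KG}, a sender influences a receiver by deciding how signals correlate with the state of the world. The receiver's prior is given, and the best scheme solves a linear program \cite{DX}. People also respond to how a decision is presented \cite{TK}. D\"utting, Hossain, Lin, Paes Leme, Ravindranath, Xu and Zuo \cite{source} bring this effect into the model. Their sender first picks a \emph{framing}, which selects the receiver's prior from a set $B$, and then signals as usual. Because language models can generate framings and predict their effects, optimizing over $B$ has become a concrete algorithmic task.

The theoretical aim of \cite{source} is to characterize when this task is tractable. They prove that optimizing the framing under a fixed scheme is NP-hard. They give evidence that optimizing framing and scheme together is easier, and they leave the complexity of that joint problem open. A hardness proof for one specially built $B$ would answer only part of their question. The set $B$ is fixed by language and by the audience, and a sender needs to know whether the problem is hard for the set she actually faces.

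Consider an advertiser with $n$ product categories and a consumer who initially finds them equally likely. In one market the categories are ranked by quality, and slogans can reweight them by any nondecreasing function with values in $[1,2]$. In another, slogans can raise the weight of each category separately, but only by one percent. Both belief spaces are full-dimensional, and framing is much stronger in the first. We will see that the first admits a polynomial-time approximation scheme (PTAS), while the second is NP-hard to approximate within a constant. What matters is the number of states that framing can move \emph{independently}. We show that this number controls the complexity in general.

\subsection{Summary of Our Contributions}

\textbf{Model and Problem Formulation:} Section~\ref{sec:model} fixes a belief space $B$ on $n$ states and treats the true prior and the utilities as the input. We define its framing dimension $d_\gamma$ at each scale $\gamma>0$. As $\gamma\to0$, it increases to the linear dimension $d_0$.

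\textbf{Theoretical Results:} The table summarizes our results. Here $L$ is the input length, $\eps$ is a fixed small additive error, and $C$ is an absolute constant. Bounded distortion means that framing changes each probability by at most a constant factor.

\begin{center}
\begin{tabular}{lll}
\toprule
Problem & Upper bound & Lower bound, for every $B$\\
\midrule
Framing-only & $L^{O(d_0)}$, exact & $n^{\Omega(d_0)}/\poly(n)$, even with error $\eps$\\
Joint, error $\eps$ & $L^{O(d_{\eps/10})}$ & $2^{\Omega(d_{C\eps})}/\poly(n)$\\
\quad with bounded distortion & $2^{O(d_{\eps/10})}\poly(L)$ & $2^{\Omega(d_{C\eps})}/\poly(n)$\\
Joint, exact & in $\ER$ & $\ER$-hard if $d_0\ge n^{\Omega(1)}$\\
\bottomrule
\end{tabular}
\end{center}

The running-time lower bounds assume non-uniform Gap-ETH. Our main result is the pair of bounds for approximate joint optimization (Theorems~\ref{thm:alg} and~\ref{thm:lower}). It implies that a quasi-polynomial-time approximation scheme (QPTAS) exists exactly when the framing dimension is polylogarithmic at every fixed scale. Under bounded distortion, a PTAS exists exactly when it is logarithmic (Corollary~\ref{cor:dich}).

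These results also identify when joint optimization is the easier problem, as \cite{source} suggest it is. For approximation under bounded distortion it is never harder than framing-only optimization, and it can be exponentially easier. For exact optimization the order reverses: the framing-only problem is in NP (Theorem~\ref{thm:only}), and the joint problem is $\ER$-complete (Theorem~\ref{thm:er}).

\subsection{Related Work}

\textbf{Information design with framing.} The closest work is \cite{source}, which builds on persuasion with heterogeneous priors \cite{AC}. It solves the joint problem exactly when $B$ is unconstrained and the sender's utility is state-independent. Its other algorithms for continuous joint optimization, including its QPTAS, let each obedience inequality fail by $\eps$ before dividing by the probability of the signal. That relaxation places no constraint on signals of subjective probability below $\eps$, so it does not conflict with our lower bounds. Our algorithm keeps obedience exact.

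\textbf{Bayesian Stackelberg games.} In \cite{source}, framing-only optimization is related to Bayesian Stackelberg games, which are hard to solve and to approximate \cite{CS,LCM}. Our upper bound for that problem is the standard enumeration of best-response regions; see, e.g., \cite{PLHP}. Our contribution there is the matching lower bound for each $B$. Asking for a lower bound on every fixed structure follows the approach of Grohe \cite{Grohe} and Marx \cite{Marx} to constraint satisfaction.

\textbf{Scale-sensitive dimensions.} The framing dimension is the fat-shattering dimension \cite{KS} of the logarithms of unnormalized beliefs. Our algorithm uses the net theorem for partial concept classes of Bourneuf, Charbit and Thomass\'e \cite{BCT}, and boosting \cite{FS} with medians, as in real-valued sample compression \cite{HKS}. Alon et al.\ \cite{AHMW} use related tools to bound covering numbers. A cover does not by itself solve our problem, because changing the belief on a few unlikely states can destroy the obedience of every recommendation.

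\textbf{Sums of ratios.} Optimizing a sum of linear ratios over a polytope is NP-hard \cite{Matsui}; see also \cite{FJ}. We know of no earlier proof that it is $\ER$-hard. Our reduction starts from a problem of Abrahamsen, Adamaszek and Miltzow \cite{AAM}.

\section{Model: Belief Spaces and Framing Dimension}\label{sec:model}

\paragraph{Framing and Signaling.} There are a set $\Omega$ of $n$ states, a full-support true prior $\mu_0$, and a finite action set $\A$. The sender (she) and the receiver (he) have utilities $u,v:\A\times\Omega\to[0,1]$. The sender chooses a belief $\mu$ from a nonempty convex set $B\subseteq\Delta(\Omega)$, and a scheme $\pi:\Omega\to\Delta(\Ss)$. The state is drawn from $\mu_0$. The receiver updates from $\mu$ and best responds, breaking ties for the sender. In \emph{framing-only optimization} $\pi$ is part of the input. In \emph{joint optimization} she chooses it.

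We require the beliefs in $B$ to have full support, as in \cite{AC}. This departs from \cite{source} only on the boundary of the simplex, where Bayes' rule can be undefined. Our hard instances meet the regularity condition of \cite{source} that each action is \emph{strictly inducible}, that is, the unique best response to some belief.

In the joint problem, signals may be taken to be obedient recommendations \cite[Observation 1]{source}. We describe a policy by its masses $x(a,\omega)=\mu(\omega)\pi(a|\omega)\ge0$ and write
\[
z_x(\omega)=\sum_a x(a,\omega),\qquad y_x(\omega)=\sum_a u(a,\omega)x(a,\omega),\qquad U(x)=\sum_\omega\mu_0(\omega)\frac{y_x(\omega)}{z_x(\omega)}.
\]
The policy is \emph{obedient} if $\sum_\omega x(a,\omega)[v(a,\omega)-v(a',\omega)]\ge0$ for all $a,a'$. It is \emph{feasible} if also $z_x\in B$. Let $\OPT$ be the supremum of the sender's utility $U$ over feasible policies. A feasible policy is \emph{$\eps$-optimal} if $U(x)\ge\OPT-\eps$.

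\paragraph{Belief Spaces.} We take $B$ to be the set of full-support points of a rational polytope $P\subseteq\Delta(\Omega)$. The polytope is given by a polynomial-time separation oracle and a bound on the bit size of each defining inequality. It may have exponentially many facets. We use the standard facts that linear programs over such polytopes, and their affine hulls, are computable in polynomial time, and that the bit sizes of vertices and facets are polynomially related \cite{GLS}.

A family $(B_n)$, with $B_n$ on $n$ states, is \emph{explicit} if one algorithm supplies the oracles and the bit sizes are $\poly(n)$. The input length $L$ counts $n$, this bit size, and the encoding of the instance and of $\eps$. The \emph{distortion} of $B$ is
\[
R(B)=\sup\{\log_2(\mu(\omega)/\mu'(\omega)):\ \mu,\mu'\in B,\ \omega\in\Omega\}\in[0,\infty].
\]

\begin{definition}[Framing Dimension]
Let $\gamma>0$. A \emph{$\gamma$-box} of $B$ is a pair $(S,r)$, with $S\subseteq\Omega$ and $r\in\R_{>0}^S$, such that every vector $z$ with $r\le z\le(1+\gamma)r$ is proportional to $\mu|_S$ for some $\mu\in B$. The \emph{framing dimension} $d_\gamma(B)$ is the largest size $|S|$ of a $\gamma$-box. We set $d_0(B)=\dim\operatorname{span}B$.
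\end{definition}

Clearly $1\le d_\gamma\le d_0$, and a box restricted to a subset of $S$ is a box.

\begin{example}\label{ex:dim}
Let $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] The space $\{\mu:\max_\omega\mu(\omega)\le(1+\gamma)\min_\omega\mu(\omega)\}$ has $d_\gamma=n$.
\item[(b)] The space $\{\mu:\mu(1)\le\dots\le\mu(n)\le2\mu(1)\}$ has $d_0=n$ and $d_\gamma\le1+1/\gamma$.
\item[(c)] A convex hull of $N$ beliefs with distortion $R$ has $d_\gamma\le32\cdot16^R\ln(2N)/\gamma^2$.
\end{enumerate}
\end{example}

Our reductions need boxes with short descriptions, and our algorithm needs a sampling property. Both lemmas below, and the example, are proved in Appendix~\ref{app:model}.

\begin{lemma}[Rational boxes]\label{lem:box}
(a) A rational $\gamma\in(0,1]$ and a rational $\gamma$-box of size $d_0(B)$ can be computed in polynomial time. (b) For rational $\gamma\in(0,1]$, there is a $(\gamma/2)$-box of size $d_\gamma(B)$ whose bit size is polynomial in $n$, the bit size bound for $P$, and the bit size of $\gamma$.
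\end{lemma}

\begin{lemma}[Sampling]\label{lem:sample}
Let $d\ge d_\gamma(B)$ and $0<\delta\le1/2$. There is an integer $s(\delta)=O(\frac d\delta\log\frac1\delta)$ with the following property. Fix a distribution $D$ on $\Omega$ and vectors $g\ge0$ and $h>0$. Let $Z$ consist of $s(\delta)$ independent draws from $D$. With probability at least $1/2$, every $\mu\in B$ with $g\le\mu\le h$ on $Z$ satisfies
\[
D\big\{\omega:\ g(\omega)/(1+\gamma)\le\mu(\omega)\le(1+\gamma)h(\omega)\big\}\ge1-\delta.
\]
\end{lemma}

\paragraph{Complexity Assumptions.} A large box of an arbitrary $B$ may be hard to find. Our reductions receive one as advice, so we use non-uniform hypotheses. \emph{Non-uniform ETH} (cf.\ \cite{IPZ}) says that, for all large $N$, deciding satisfiability of 3-CNF formulas with at most $N$ clauses needs circuits of size $2^{\Omega(N)}$. \emph{Non-uniform Gap-ETH} (cf.\ \cite{Dinur16,MR}) says that, for some constant fraction, the same holds for distinguishing satisfiable formulas from those in which every assignment violates that fraction of the clauses.

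Let $\mc(G)$ be the largest fraction of edges in a cut of a loopless multigraph $G$. The standard linear-size gap reductions \cite{PY} give the following consequence of non-uniform Gap-ETH.
\begin{quote}
$(\ast)$ There are constants $\alpha>\beta$ such that, for all large $m$, distinguishing $\mc(G)\ge\alpha$ from $\mc(G)\le\beta$ on multigraphs with at most $m$ edges needs circuits of size $2^{\Omega(m)}$.
\end{quote}
By the quasi-linear PCP theorem \cite{Dinur07}, non-uniform ETH gives $(\ast)$ with size $2^{m/\poly\log m}$. Approximating $\mc(G)$ within some additive constant is also NP-hard, even on graphs of bounded degree \cite{PY,Dinur07}. Algorithms may be randomized, with success probability $2/3$.

\section{Framing-Only Optimization}\label{sec:only}

Under a fixed scheme, an arbitrarily small change of belief can change the sender's utility by a constant \cite[Proposition 3]{source}. This suggests that every direction in $B$ matters, however short it is.

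\begin{theorem}[Linear dimension governs framing-only optimization]\label{thm:only}
Let $(B_n)$ be any explicit family. Framing-only optimization can be solved exactly in time $L^{O(d_0(B_n))}$, and its decision version is in NP. Under non-uniform Gap-ETH, there is an absolute constant $\eps>0$ such that solving it with additive error $\eps$ takes time $n^{\Omega(d_0(B_n))}/\poly(n)$ on instances of size $\poly(n)$.
\end{theorem}

\begin{proof}[Proof Sketch]
The algorithm enumerates best-response regions. For the lower bound, split the vertices of a graph into $d_0-1$ groups of logarithmic size. The odds of one state encode how one group is cut, and each signal evaluates the edges within two groups. Appendix~\ref{app:only} gives the full proof.
\end{proof}

\begin{corollary}
Under non-uniform Gap-ETH, framing-only optimization over an explicit family has a PTAS if and only if $d_0(B_n)=O(1)$. In that case it is exactly solvable in polynomial time.
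\end{corollary}

\section{Framing-Signaling Joint Optimization}\label{sec:joint}

When the scheme can adapt to the framing, short directions of $B$ stop mattering for approximation. We first give the algorithm, then the lower bound, and finally treat exact optimization.

\subsection{Optimizing the Joint Strategy in Low Framing Dimension}

\begin{theorem}[Algorithm]\label{thm:alg}
Given $\eps\in(0,1/2]$ and an integer $d\ge d_{\eps/10}(B)$, a randomized algorithm finds an exactly obedient $\eps$-optimal policy in time
\[
\poly(L)\cdot(\bar R/\eps)^{O(d\log(1/\eps))},\qquad\text{where }\bar R=\min\{1+R(B),L\}.
\]
\end{theorem}

The only nonlinearity in $U$ is the denominator $z_x$. We guess an approximation $h$ to a near-optimal denominator and substitute it in the objective alone. The belief remains a variable in the constraints, so obedience stays exact. The resulting linear program could overstate its value by making $z_x$ much larger than $h$. We cannot impose $z_x\le h$ everywhere, since $h$ is wrong on a few unknown states. We therefore impose it on a sample that is small enough to avoid those states with reasonable probability, and large enough for Lemma~\ref{lem:sample}.

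\begin{proof}
Put $\gamma=\eps/10$ and $\lambda=1+\gamma$.

\emph{A target with bounded range.} Take a $(\gamma/2)$-optimal policy $x^\circ$. Round each $y_{x^\circ}(\omega)/z_{x^\circ}(\omega)$ down to a multiple $\theta^\circ(\omega)$ of $\gamma/2$. The obedient $x\ge0$ with $z_x\in P$ and $y_x\ge\theta^\circ z_x$ coordinatewise form a polytope containing $x^\circ$. Its inequalities have bit size $\poly(L)$. For each $\omega$ it has a vertex with $z_x(\omega)>0$. Let $x^*$ be the average of these $n$ vertices, and write $z^*=z_{x^*}$ and $y^*=y_{x^*}$. Then $U(x^*)\ge\OPT-\gamma$, and $z^*\ge2^{-p(L)}$ for a fixed polynomial $p$.

Compute $M(\omega)=\max_{z\in P}z(\omega)$ and $R=\min\{1+\lceil R(B)\rceil,p(L)\}$ by linear programming. Then
\[
z^*\in P':=\{z\in P:z\ge2^{-R}M\}\subseteq B.
\]
Let $K=\lceil R/\gamma\rceil$. The \emph{levels} of $\omega$ are the intervals $[\lambda^{-k}M(\omega),\lambda^{1-k}M(\omega)]$ for $1\le k\le K$. Since $\lambda^K\ge2^R$, one of them contains $z^*(\omega)$.

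\emph{One trial.} Let $T$ be the least odd integer with $T\ge2\log_2(1/\gamma)$. Let $s_0=s(1/15)=O(d)$ and $s_1=s(\gamma)$, as in Lemma~\ref{lem:sample}. A trial runs the following steps and is abandoned if a program is infeasible.
\begin{enumerate}
\item For $t=1,\dots,T$, draw $s_0$ states from $\mu_0$, and a uniformly random level for each draw. Find $\nu_t\in P'$ whose drawn coordinates lie in the drawn levels.
\item Set $h(\omega)=\lambda^2\cdot\operatorname{median}_t\nu_t(\omega)$ for every $\omega$.
\item Draw a sample $Z$ of $s_1$ states from $\mu_0$. Return an optimal $x$ for the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\max_{x\ge0,\ \theta\in[0,1]^\Omega}\quad&\textstyle\sum_\omega\mu_0(\omega)\theta(\omega)\\
\text{s.t.}\quad&x\text{ is obedient},\quad z_x\in P',\quad z_x\le h\text{ on }Z,\quad\theta h\le y_x\text{ on }\Omega.
\end{aligned}
\end{equation}
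\end{enumerate}
Every returned policy is feasible.

\emph{Accuracy of $h$.} Say that $\nu_t$ \emph{misses} $\omega$ if $\nu_t(\omega)\notin[\lambda^{-2}z^*(\omega),\lambda^2z^*(\omega)]$. Let $e_t(\omega)$ count the misses of $\omega$ in the first $t$ rounds. For the analysis, define
\[
W_t=\sum_\omega\mu_0(\omega)4^{e_t(\omega)},\qquad D_t(\omega)=\mu_0(\omega)4^{e_{t-1}(\omega)}/W_{t-1}.
\]
Call round $t$ \emph{good} if $\nu_t$ exists and misses $D_t$-mass at most $1/15$.

Condition on the earlier rounds. If all drawn levels contain the corresponding coordinates of $z^*$, then $\nu_t$ exists and $z^*/\lambda\le\nu_t\le\lambda z^*$ on the drawn states. By Lemma~\ref{lem:sample}, these inequalities force a good round for a set of samples of $D_t^{s_0}$-measure at least $1/2$. Since $W_{t-1}\ge1$, we have $\mu_0\ge4^{-T}D_t$. So the round is good with conditional probability at least $\frac12(4^TK)^{-s_0}$.

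Suppose all rounds are good. Then $W_T\le(1+3/15)^T$. Let
\[
\Gamma=\{\omega:z^*(\omega)\le h(\omega)\le\lambda^4z^*(\omega)\}.
\]
A state outside $\Gamma$ is missed more than $T/2$ times. Hence $\mu_0(\Omega\setminus\Gamma)\le2^{-T}W_T\le0.6^T\le\gamma$.

\emph{The final program.} We have $Z\subseteq\Gamma$ with probability at least $(1-\gamma)^{s_1}\ge\gamma^{O(d)}$. Given this event, $Z$ is an independent sample from $\mu_0(\cdot\,|\,\Gamma)$. Apply Lemma~\ref{lem:sample} with $g=0$. With further probability at least $1/2$, every solution of \eqref{eq:lp} satisfies
\begin{equation}\label{eq:over}
\mu_0\{\omega:z_x(\omega)>\lambda h(\omega)\}\le2\gamma.
\end{equation}
Assume both events. The policy $x^*$ is feasible in \eqref{eq:lp}, with $\theta=\lambda^{-4}y^*/z^*$ on $\Gamma$ and $\theta=0$ elsewhere. Since $\lambda^{-4}\ge1-4\gamma$, the program has value at least $U(x^*)-5\gamma$. Its optimal solution has $y_x/z_x\ge\theta/\lambda\ge\theta-\gamma$ wherever $z_x\le\lambda h$. By \eqref{eq:over},
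\[
U(x)\ge U(x^*)-5\gamma-3\gamma\ge\OPT-9\gamma.
\]

\emph{Running time.} A trial succeeds with probability at least
\[
2^{-T-1}(4^TK)^{-s_0T}(1-\gamma)^{s_1}\ge(\bar R/\eps)^{-O(d\log(1/\eps))}.
\]
It takes time $\poly(L,d,K,1/\eps)$. Run twice the reciprocal of this probability many trials and keep the policy with the largest $U$.
\end{proof}

\subsection{A Lower Bound for Every Belief Space}

A reduction that works for every $B$ knows only that $B$ contains a box. It must place the intended solutions inside that box, and rule out better solutions anywhere in the simplex. We achieve this through an intermediate problem.

\begin{definition}[Share System]
A \emph{share system} on a set $S$ has positive rational weights $w\in\Delta(S)$ and a finite set $I$ of at least two \emph{generators}. Generator $a$ has a nonzero rational vector $q_a\in\R^S_{\ge0}$ and a \emph{winning set} $H_a\subseteq\operatorname{supp}q_a$. No two vectors $q_a$ are proportional. The \emph{load} of $t\in\R^I_{\ge0}$ is $\sum_at_aq_a$, and its \emph{value} is
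\[
F(t)=\sum_{\omega\in S}w(\omega)\,\frac{\sum_{a:\,\omega\in H_a}t_aq_a(\omega)}{\sum_at_aq_a(\omega)},\qquad\text{with }0/0=0.
\]
\end{definition}

\begin{lemma}[Realization]\label{lem:real}
Suppose we are given rational data consisting of a $\gamma$-box $(S,r)$ of $B$, a share system on $S$, a vector $b\in\R^S_{>0}$, a prior $\mu_0$, and $\kappa>0$ with $\kappa w\le\mu_0$ on $S$. In polynomial time we can construct utilities $u,v$, with every action strictly inducible, such that:
\begin{enumerate}
\item[(i)] every feasible policy has utility at most $\kappa F(t)$ for some $t\ge0$;
\item[(ii)] if the load of $t$ lies between $b$ and $(1+\gamma)b$, then some feasible policy has utility $\kappa F(t)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:real}. We can always take $\kappa=1/2$, by letting $\mu_0$ be the average of $w$ and the uniform distribution on $\Omega$.

\begin{theorem}[Lower bound]\label{thm:lower}
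Assume non-uniform Gap-ETH. There is an absolute constant $c>0$ such that, for every explicit family $(B_n)$ and every rational $\gamma=\gamma(n)\in(0,1]$ of bit size $\poly(n)$, finding a $c\gamma$-optimal policy takes time $2^{\Omega(d)}/\poly(n)$ on instances of size $\poly(n)$, where $d=d_\gamma(B_n)$. Under non-uniform ETH, the same holds with $2^{d/\poly\log d}$ in place of $2^{\Omega(d)}$.
\end{theorem}

\begin{proof}
Let $G=(V,E)$ have $m$ edges and no isolated vertices. We first show that a rational $\gamma$-box of size $6m$ yields, in polynomial time, an instance with
\begin{equation}\label{eq:cut}
\OPT=\frac14+\frac{\gamma}{12(2+\gamma)}\,\mc(G).
\end{equation}

\emph{The share system.} Call each $f\in V\cup E$ a \emph{site}, and give it two states $(f,0)$ and $(f,1)$. There are at most $6m$ states. Each state of an edge has weight $1/(6m)$, and each state of a vertex $i$ has weight $\deg(i)/(6m)$. These weights sum to one.

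The generators are the pairs $(i,\sigma)$ of a vertex and a label $\sigma\in\{0,1\}$. Such a generator \emph{touches} $i$ and the edges at $i$. On each site $f$ that it touches, put
\[
q_{i,\sigma}(f,\sigma)=1+\gamma,\qquad q_{i,\sigma}(f,1-\sigma)=1.
\]
Its other entries are zero, and its winning set is
\[
H_{i,\sigma}=\{(i,1-\sigma)\}\cup\{(e,\sigma):e\ni i\}.
\]
The entries at the vertex states show that no two vectors are proportional.

\emph{The value.} Fix $t\ge0$. Among the generators touching $f$, let $p_f$ be the fraction of $t$-weight that has label $1$. If they have no weight, put $p_f=0$; such a site contributes nothing to $F$. At any other site, with $p=p_f$, the share of label $1$ in $(f,1)$ plus the share of label $0$ in $(f,0)$ is
\[
\frac{(1+\gamma)p}{1+\gamma p}+\frac{(1+\gamma)(1-p)}{1+\gamma(1-p)}=1+\psi(p),\qquad
\psi(p)=\frac{\gamma(2+\gamma)\,p(1-p)}{1+\gamma+\gamma^2p(1-p)}.
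\]
The function $\psi$ is symmetric about $1/2$. It increases from $\psi(0)=0$ to $\psi(1/2)=\gamma/(2+\gamma)$. The two winning shares sum to $1+\psi(p_e)$ at an edge and to $1-\psi(p_i)$ at a vertex. Therefore
\[
F(t)\le\frac12+\frac1{6m}\sum_{e=\{i,j\}\in E}\big[\psi(p_e)-\psi(p_i)-\psi(p_j)\big],
\]
with equality when every site has positive weight.

Consider the cut $\{i:p_i>1/2\}$. The number $p_e$ lies between $p_i$ and $p_j$. If $e$ is not cut, $\psi$ is monotone between these two points, so the bracket is at most $0$. If $e$ is cut, the bracket is at most $\psi(1/2)$. Thus
\[
F(t)\le\frac12+\frac{\gamma}{6(2+\gamma)}\,\mc(G).
\]
For equality, take a maximum cut $(\sigma_i)_{i\in V}$ and set $t_{i,\sigma_i}=1$ and $t_{i,1-\sigma_i}=0$. The load of this $t$ lies between $b$ and $(1+\gamma)b$, where $b$ is $1$ on vertex states and $2$ on edge states. Lemma~\ref{lem:real} with $\kappa=1/2$ proves \eqref{eq:cut}.

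\emph{The time bound.} Hardwire the $(\gamma/2)$-box from Lemma~\ref{lem:box}(b), and apply \eqref{eq:cut} at scale $\gamma/2$ to graphs with at most $\lfloor d/6\rfloor$ edges. The coefficient of $\mc(G)$ is at least $\gamma/60$. With $c=(\alpha-\beta)/61$, the utility of a $c\gamma$-optimal policy separates the two cases of $(\ast)$. After amplifying and fixing the random bits, an algorithm with running time $\tau$ gives a circuit of size $\poly(\tau,n)$ for that task. The bounds follow.
\end{proof}

Applying Theorems~\ref{thm:alg} and~\ref{thm:lower} at each fixed accuracy gives the classification.

\begin{corollary}[Dichotomy]\label{cor:dich}
Let $(B_n)$ be any explicit family.
\begin{itemize}
\item Under non-uniform ETH, joint optimization has a QPTAS if and only if $d_\gamma(B_n)\le(\log n)^{O(1)}$ for every fixed $\gamma>0$.
\item Suppose $R(B_n)=O(1)$. Under non-uniform Gap-ETH, joint optimization has a PTAS if and only if $d_\gamma(B_n)=O(\log n)$ for every fixed $\gamma>0$.
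\end{itemize}
The implied constants may depend on $\gamma$. The ``if'' directions are unconditional.
\end{corollary}

In Example~\ref{ex:dim}(b), joint optimization has a PTAS, while framing-only optimization takes time $n^{\Omega(n)}$. In Example~\ref{ex:dim}(a), and in the space of all full-support beliefs, the all-ones vector gives a box and no advice is needed. There \eqref{eq:cut} shows that approximation within a constant is NP-hard. This hardness does not require a perfectly precise receiver.

\begin{proposition}[Hardness under approximate best response]\label{prop:robust}
Let $\mu_0$ be uniform and $B=\{\mu:\max_\omega\mu(\omega)\le2\min_\omega\mu(\omega)\}$. For some constant $\delta>0$, it is NP-hard to find a policy with belief in $B$ and $U(x)\ge\OPT-\delta$, even if each recommendation need only be within $\delta$ of optimal under the posterior it induces.
\end{proposition}

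The proof is in Appendix~\ref{app:robust}.

\subsection{The Exact Complexity of Joint Optimization}

The class $\ER$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP and is believed to be larger.

\begin{theorem}[$\ER$-completeness]\label{thm:er}
Let $(B_n)$ be any explicit family with $d_0(B_n)\ge n^{\Omega(1)}$. Deciding whether some feasible policy reaches a given rational utility is $\ER$-complete under deterministic polynomial-time reductions.
\end{theorem}

\begin{proof}[Proof Sketch]
In the variables $x$ all constraints are linear, so the objective alone must enforce a system of nonlinear equations. For this we need a sum of linear ratios that attains its minimum along a curve. Such a sum is
\begin{equation}\label{eq:id}
\begin{aligned}
\Phi(\xi,\eta)&:=-\frac{\eta+1}{\xi}+\frac{\eta-1}{2}\left(\frac1{\xi-1}+\frac1{\xi+1}+\frac1{\eta-\xi}-\frac1{\eta+\xi}\right)\\
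&\phantom{:}=\frac{(\eta+1)(\eta-\xi^2)^2}{\xi(\xi^2-1)(\eta^2-\xi^2)}.
\end{aligned}
\end{equation}
On the region $1<\xi<\eta$ it is nonnegative, and it vanishes exactly when $\eta=\xi^2$. Appendix~\ref{app:er} turns copies of $\Phi$ into a share system whose solutions fit in an arbitrarily small box.
\end{proof}

\begin{corollary}[Sums of linear ratios]\label{cor:ratios}
Given a rational polytope and a sum of ratios of rational affine functions, with denominators positive on the polytope, it is $\ER$-complete to decide whether the minimum is at most $0$.
\end{corollary}

\section{Discussion}

The cost of approximate joint optimization depends on how many states framing can move independently at the desired accuracy. Lemma~\ref{lem:real} treats the rest of $B$ as irrelevant, so no additional structure can compensate for one large box. For a language-based system, this identifies a quantity to measure: how many separate aspects of a receiver's belief respond to wording.

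Three questions remain. First, with unbounded distortion our exponents differ by a factor $\log L$ at fixed accuracy. The QPTAS criterion is unaffected, but we have not proved the PTAS criterion in that case. Second, our lower bounds use state-dependent sender utilities and let the true prior be part of the input. Restricting either may enlarge the tractable class, and the first restriction does so for unconstrained beliefs \cite[Theorem 3]{source}. Third, we have not classified exact joint optimization when $d_0=n^{o(1)}$.

\appendix

\section{Omitted Proofs in Section~\ref{sec:model}}\label{app:model}

\subsection{Proof of Example~\ref{ex:dim}}

For (a), take $S=\Omega$ and $r=\mathbf1$.

The space in (b) has nonempty interior in the simplex, so $d_0=n$. If $\omega<\omega'$ belong to a $\gamma$-box, monotonicity forces $(1+\gamma)r(\omega)\le r(\omega')$. Hence $(1+\gamma)^{|S|-1}\le2$, and $|S|\le1+1/\gamma$.

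For (c), let $\mu_1,\dots,\mu_N$ be the beliefs. Scale the box so that $r$ is the restriction of a belief in $B$. For $\sigma\in\{\pm1\}^S$, let $z^\sigma$ equal $(1+\gamma)r$ where $\sigma=1$, and $r$ elsewhere. It is the restriction of a belief in $B$ times a scalar at most $2\cdot2^R$. Thus
\[
\sum_{\omega\in S}\sigma_\omega\frac{z^\sigma(\omega)}{r(\omega)}\le2\cdot2^R\max_j\Big|\sum_{\omega\in S}\sigma_\omega\frac{\mu_j(\omega)}{r(\omega)}\Big|.
\]
For uniform $\sigma$, the left side has mean $\gamma|S|/2$. By the subgaussian maximal inequality, the right side has mean at most $2\cdot4^R\sqrt{2|S|\ln(2N)}$. Rearranging gives the bound. \qed

\subsection{Proof of Lemma~\ref{lem:box}}

(a) Compute $d_0$ linearly independent points of $P$. Their span contains $B$, so any combination of them with positive coefficients has full support and normalizes to a belief in $B$. Choose $d_0$ coordinates $S$ on which the matrix $Q$ with these points as columns is invertible. Put $r=Q\mathbf1$ and $\gamma=1/(2\|Q^{-1}\|_\infty\|r\|_\infty)\le1/2$. If $r\le z\le(1+\gamma)r$, then $\|Q^{-1}z-\mathbf1\|_\infty\le1/2$. So $z$ is the restriction of a positive combination.

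(b) Take a largest $\gamma$-box, on a set $S$. Let $\mathcal C\subseteq\R^S$ be the cone generated by the restrictions of the vertices of $P$. It is defined by inequalities $c\cdot z\ge0$ of polynomial bit size. It contains $[r,(1+\gamma)r]$ exactly when
\[
\sum_{\omega\in S}\min\{c_\omega,(1+\gamma)c_\omega\}\,r(\omega)\ge0\quad\text{for each such }c.
\]
By scaling, this system has a solution with $r\ge\mathbf1$. It therefore has such a solution of polynomial bit size. For $r'=(1+\gamma/4)r$, the box $[r',(1+\gamma/2)r']$ lies in the interior of $\mathcal C$.

Each interior point of $\mathcal C$ is the restriction of a full-support vector in the cone over $P$. To see this, subtract a small multiple of $\mu|_S$ for some $\mu\in B$, lift the remainder to that cone, and add back the same multiple of $\mu$. So $(S,r')$ is a $(\gamma/2)$-box. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}

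A \emph{partial concept} is a map $\Omega\to\{0,1,\star\}$. A class \emph{shatters} $S$ if it realizes every $0/1$ labeling of $S$. Associate with $\mu\in B$ the concept that is $0$ where $\mu\le h$, is $1$ where $\mu>(1+\gamma)h$, and is $\star$ elsewhere.

If this class shatters $S$, then $(S,h|_S)$ is a $\gamma$-box. Indeed, fix one witness for each labeling, a point $z$ with $h|_S\le z\le(1+\gamma)h|_S$, and any $c\in\R^S$. The witness $\mu$ labeled $1$ exactly where $c>0$ satisfies $c\cdot\mu|_S\ge c\cdot z$. So no hyperplane strictly separates $z$ from the restricted witnesses, and $z$ is in their convex hull. Hence shattered sets have size at most $d$. The same holds for the concepts that are $0$ where $\mu\ge g$ and $1$ where $\mu<g/(1+\gamma)$, because $g$ is positive on any set they shatter.

We apply the following net theorem \cite{BCT} to these two classes, with $\delta/2$ in place of $\delta$. For a suitable $s=O(\frac d\delta\log\frac1\delta)$, each failure probability is at most $1/4$, which proves the lemma. We include a proof of the form we need.

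\medskip
\noindent\textbf{Claim.} \emph{Suppose a partial class shatters no set larger than $d\ge1$, and $s\ge\max\{d,8/\delta\}$. The probability that some concept $f$ with $D\{f=1\}>\delta$ is $0$ on all of $s$ independent draws from $D$ is at most $2^{1-\delta s/2}(2es/d)^d$.}
\medskip

Draw a second sample of size $s$. If such an $f$ exists, Chebyshev's inequality shows that it is $1$ on at least $\delta s/2$ new draws with probability at least $1/2$. Now condition on $s$ pairs of draws, with positions $(i,0)$ and $(i,1)$. Let a uniform $\sigma\in\{0,1\}^s$ choose which member of each pair is in the first sample. Call $\sigma$ \emph{bad} if some concept $f_\sigma$ is $0$ at every $(i,\sigma_i)$ and is $1$ at $(i,1-\sigma_i)$ for all $i$ in a set $J_\sigma$ of size at least $\delta s/2$. The probability in the claim is at most twice the expected fraction of bad $\sigma$.

We show by induction on $s$ that any family $(f_\sigma)_{\sigma\in E}$ of this form, with arbitrary sets $J_\sigma$, shatters at least $\sum_{\sigma\in E}2^{|J_\sigma|-s}$ sets of positions. For $s=0$, a nonempty family shatters the empty set. For $s\ge1$ and $b\in\{0,1\}$, put
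\[
E_b^0=\{\sigma\in E:\sigma_s=b\},\qquad E_b^1=\{\sigma\in E:\sigma_s=1-b,\ s\in J_\sigma\}.
\]
Each subfamily is indexed injectively by the first $s-1$ coordinates. Let $N_b^j$ count the subsets of the first $s-1$ pairs shattered by $E_b^j$. Concepts in $E_b^j$ take the value $j$ at $(s,b)$. So a set shattered by both $E_b^0$ and $E_b^1$ is shattered by the whole family both with and without $(s,b)$. The whole family thus shatters at least $N_b^0+N_b^1$ sets for each $b$, and hence at least $\frac12\sum_{b,j}N_b^j$.

Each $\sigma$ lies in two of the four subfamilies if $s\in J_\sigma$, and in one otherwise. By induction, each occurrence contributes $2^{|J_\sigma\setminus\{s\}|-(s-1)}$. After halving, $\sigma$ contributes $2^{|J_\sigma|-s}$ in either case. This completes the induction.

A shattered set of positions contains no repeated state, so there are at most $(2es/d)^d$ such sets. The fraction of bad $\sigma$ is therefore at most $2^{-\delta s/2}(2es/d)^d$. \qed

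\section{Omitted Proofs in Section~\ref{sec:only}}\label{app:only}

\subsection{Proof of Theorem~\ref{thm:only}}

\emph{Upper bound.} The sender's utility is determined by the signs of the $N=|\Ss||\A|^2$ linear forms
\[
\mu\mapsto\sum_\omega\mu(\omega)\pi(s|\omega)[v(a,\omega)-v(a',\omega)].
\]
On a space of dimension $d_0$ they have at most $(2N+1)^{d_0}$ sign patterns. A linear program tests whether a pattern occurs in $B$, by maximizing a common slack in the strict inequalities, including $\mu>0$. Adding the forms one at a time enumerates all patterns in time $L^{O(d_0)}$. A single pattern is an NP certificate.

\emph{Lower bound.} Let $k=d_0-1$, and assume $k\ge2$, since otherwise the bound is trivial. Take the $\gamma$-box of Lemma~\ref{lem:box}(a), on states $\omega_0,\dots,\omega_k$, and write $r_i=r(\omega_i)$. The positive numbers
\[
\xi_i=\frac{\mu(\omega_i)/r_i}{\mu(\omega_0)/r_0},\qquad i=1,\dots,k,
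\]
can jointly take any value in $[1,1+\gamma]^k$ as $\mu$ ranges over $B$.

Let $G$ have $m\le k\lfloor\log_2n\rfloor$ edges and no isolated vertices. Split its vertices into $k$ groups, each of size at most $b=\lceil2m/k\rceil$. Assign each edge to one pair $i<j$ of groups that together contain its endpoints. Let $E_{ij}$ be the edges assigned to this pair.

Choose equally spaced thresholds $1<\theta_1<\dots<\theta_Q<1+\gamma$, where $Q=2^{b+1}-2$. For each index $l\in\{0,\dots,Q\}$, put
\[
\Theta_l=\theta_1+\dots+\theta_l,\qquad g_l(\xi)=(l+1)\xi-\Theta_l.
\]
Since $g_l(\xi)-g_{l-1}(\xi)=\xi-\theta_l$, the maximizers of $g_l(\xi)$ are one index or two consecutive indices. So at most one maximizer is even. Each index is the unique maximizer for some $\xi\in[1,1+\gamma]$. The maximum is positive when $\xi>0$, and zero when $\xi=0$. Identify the $2^b$ even indices with $b$-bit strings, which encode labelings of a group.

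The receiver has an action $(i,j,l,l')$ for each $i<j$ and each pair of indices. It pays him $(l+1)/r_i$ in $\omega_i$, $(l'+1)/r_j$ in $\omega_j$, $-(\Theta_l+\Theta_{l'})/r_0$ in $\omega_0$, and zero elsewhere. Signal $s_{ij}$ is sent with probability $|E_{ij}|/m$ in each of $\omega_0,\omega_i,\omega_j$, and never in other states. The remaining probability goes to one further signal, which is never sent in $\omega_0$.

After $s_{ij}$, the payoff of $(i',j',l,l')$ is a fixed positive multiple of $g_l(\tilde\xi_{i'})+g_{l'}(\tilde\xi_{j'})$, where $\tilde\xi$ agrees with $\xi$ on $\{i,j\}$ and is zero elsewhere. The best responses are therefore the actions $(i,j,l,l')$ in which $l$ is a maximizer for $\xi_i$ and $l'$ is one for $\xi_j$. The same calculation shows that every action is strictly inducible. A common positive affine map puts these payoffs in $[0,1]$.

Let $\mu_0$ have full support, with $\mu_0(\omega_0)=1/2$. The sender is paid only in $\omega_0$, and only if $l,l'$ are both even and $E_{ij}\ne\emptyset$. She then receives the fraction of $E_{ij}$ cut by the two encoded labelings. A belief determines at most one labeling of each group, so her utility is at most $\mc(G)/2$. Encoding a maximum cut attains this value.

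The instance has size $\poly(n)2^{O(b)}=\poly(n)$. With $\eps=(\alpha-\beta)/3$, an algorithm with running time $\tau$ yields a circuit of size $\poly(\tau,n)$ for $(\ast)$ on at most $k\lfloor\log_2n\rfloor$ edges. Hence $\tau\ge n^{\Omega(k)}/\poly(n)$. \qed

\section{Omitted Proofs in Section~\ref{sec:joint}}

\subsection{Proof of Lemma~\ref{lem:real}}\label{app:real}

Multiply coordinate $\omega$ of every $q_a$ by $r(\omega)/b(\omega)$. This preserves $F$ and non-proportionality, so we may assume $b=r$.

\emph{The receiver.} Put $p_a=q_a/\|q_a\|_1$ and $\Delta=\min_{a\ne a'}\|p_a-p_{a'}\|_2^2>0$. Let $p_{\min}$ be the least positive entry of any $p_a$, and put $\rho=\Delta p_{\min}/2$. Each generator $a$ becomes an action, with payoff $v_a(\omega)=2p_a(\omega)-\|p_a\|_2^2$ on $S$ and zero elsewhere. For a distribution $p$ on $S$,
\[
v_a\cdot p=\|p\|_2^2-\|p-p_a\|_2^2.
\]
So at $p_a$, action $a$ beats every other generator by at least $\Delta$. For each $a$, each $\omega\in H_a$ and each $\omega'\in\operatorname{supp}q_a\setminus H_a$, add a \emph{guard} action with payoff vector
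\[
v_a+\rho\left(\frac{\mathbf e_\omega}{p_a(\omega)}-\frac{\mathbf e_{\omega'}}{p_a(\omega')}\right).
\]
It differs from $v_a$ by at most $\Delta/2$ in each coordinate. At $p_a$, action $a$ therefore ties with its own guards and strictly beats all other actions. After the coordinates in $H_a$ are scaled down slightly, $a$ is the unique best response.

Merge duplicate guards, and use linear programming to delete those that are not strictly inducible. Distinct payoff vectors have a unique maximizer on a dense set of beliefs, so this does not change the receiver's maximum payoff at any belief. In particular, a best response is still at least as good as every deleted guard. Finally, apply a common positive affine map to put all payoffs in $[0,1]$.

\emph{The sender.} Set $u(a,\omega)=\kappa w(\omega)/\mu_0(\omega)\le1$ if $a$ is a generator and $\omega\in H_a$. Set $u=0$ otherwise.

\emph{Proof of (i).} Let $x$ be feasible. Comparing $a$ with its guards gives
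\begin{equation}\label{eq:guard}
\frac{x(a,\omega)}{q_a(\omega)}\le\frac{x(a,\omega')}{q_a(\omega')}\qquad(\omega\in H_a,\ \omega'\in\operatorname{supp}q_a\setminus H_a).
\end{equation}
Put $t_a=\max_{\omega\in H_a}x(a,\omega)/q_a(\omega)$, or $t_a=0$ if $H_a$ is empty. Then $x(a,\cdot)\le t_aq_a$ on $H_a$, and $x(a,\cdot)\ge t_aq_a$ on $S\setminus H_a$. In a state $\omega\in S$, the mass on winning actions is thus at most $\sum_{a:\omega\in H_a}t_aq_a(\omega)$. The remaining mass is at least $\sum_{a:\omega\notin H_a}t_aq_a(\omega)$. So the winning fraction under $x$ is at most the corresponding fraction in $F(t)$. Summing over states gives $U(x)\le\kappa F(t)$.

\emph{Proof of (ii).} The load of $t$ is proportional to $\mu|_S$ for some $\mu\in B$. Scale $t$ so that they are equal, which does not change $F(t)$. Put $x(a,\cdot)=t_aq_a$ on $S$. Outside $S$ all actions pay the receiver equally, so the mass of $\mu$ there can be assigned arbitrarily. This policy is feasible and has utility $\kappa F(t)$. \qed

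\subsection{Proof of Proposition~\ref{prop:robust}}\label{app:robust}

Use the share system of Theorem~\ref{thm:lower} with $\gamma=1$, for a graph of maximum degree $D=O(1)$. Take $\Omega=S$ and $r=\mathbf1$. Since $n\le6m$, the uniform prior allows $\kappa=1/D$. By Lemma~\ref{lem:real},
\[
\OPT=\kappa\max_tF(t)=\kappa\left(\tfrac12+\tfrac1{18}\mc(G)\right).
\]
Each rescaled $q_a$ has $O(1)$ nonzero entries, all in $\{1/2,1,2\}$. Hence $\Delta$, $p_{\min}$, $\rho$ and the factor that normalizes $v$ are bounded below by positive constants.

Suppose each recommendation of $x$ is within $\delta$ of optimal under its posterior. Then \eqref{eq:guard} holds with additive error $O(\delta)\|x(a,\cdot)\|_1$. We can restore it exactly by removing at most $O(\delta)\|x(a,\cdot)\|_1$ mass from $x(a,\cdot)$ on $H_a$. Count the removed mass as non-winning. Its total is $O(\delta)$, and $\mu_0\le2z_x$, so the utility falls by $O(\delta)$. The proof of Lemma~\ref{lem:real}(i) uses only \eqref{eq:guard}, and bounds the remaining utility by $\OPT$.

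Thus $U(x)\le\OPT+O(\delta)$. A policy as in the proposition determines $\mc(G)$ within $O(\delta)$, which is NP-hard for small enough $\delta$. \qed

\subsection{Proofs of Theorem~\ref{thm:er} and Corollary~\ref{cor:ratios}}\label{app:er}

\emph{The identity.} Partial fractions give
\begin{align*}
\frac{\eta-\xi^2}{\xi(\xi^2-1)}&=-\frac\eta\xi+\frac{\eta-1}2\left(\frac1{\xi-1}+\frac1{\xi+1}\right),\\
\frac{\eta(\eta-\xi^2)}{\xi(\eta^2-\xi^2)}&=\frac1\xi-\frac{\eta-1}2\left(\frac1{\eta-\xi}-\frac1{\eta+\xi}\right).
\end{align*}
Subtract the second line from the first, and use $(\eta^2-\xi^2)-\eta(\xi^2-1)=(\eta+1)(\eta-\xi^2)$. This proves \eqref{eq:id}.

\emph{The starting problem.} It is $\ER$-hard to decide whether a system of equations of the forms $\chi=1$, $\chi+\chi'=\chi''$ and $\chi\chi'=1$ has a solution with all variables in $[1/2,2]$ \cite{AAM}. Substitute $\chi=1/2+3X/2$, so that each variable lies in $[0,1]$. For each product introduce $X''=(X+X')/2$, and use $2XX'=4(X'')^2-X^2-(X')^2$. It follows that the next problem is $\ER$-hard.
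\begin{quote}
Given rational affine equations in $X_1,Y_1,\dots,X_k,Y_k$, decide whether they have a solution with $X_i\in[0,1]$ and $Y_i=X_i^2$ for all $i$.
\end{quote}

\emph{Proof of Corollary~\ref{cor:ratios}.} Intersect the affine equations with $0\le Y_i\le X_i\le1$. If this polytope is empty, output a fixed no-instance. Otherwise minimize $\sum_i\Phi(2+X_i,4+4X_i+Y_i)$ over it. All denominators are positive. By \eqref{eq:id}, the sum is nonnegative and vanishes exactly when every $Y_i=X_i^2$. For membership in $\ER$, introduce one variable for each ratio.

\emph{Membership in Theorem~\ref{thm:er}.} Guess at most $n$ rational points of polynomial bit size, and check with the oracle that they lie in $P$. Guess a real convex combination $\mu$ of them and a real scheme $\pi$. Check full support, obedience and the utility bound. By Carath\'eodory's theorem applied to the vertices of $P$, every feasible policy can be guessed in this way. A polynomial-time verifier with real witnesses places the problem in $\ER$ \cite{EHM}.

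\emph{Hardness: a sum of ratios.} We build a share system whose number of states is polynomial in the size of the equations and does not depend on $\gamma$. Choose a polynomially bounded $n$ for which $d_0(B_n)$ is at least this number. Compute a $\gamma$-box by Lemma~\ref{lem:box}(a), and put $\zeta=\gamma/2$.

There are three generators for each $i$, with weights $t_{i0},t_{i1},t_{i2}$. Let $\tau_i$ be their sum. When $\tau_i>0$, put
\[
X_i=\frac{t_{i1}+t_{i2}}{\tau_i},\qquad Y_i=\frac{t_{i2}}{\tau_i},\qquad\xi_i=2+\zeta X_i,\qquad\eta_i=4+4\zeta X_i+\zeta^2Y_i.
\]
Then $1<\xi_i<\eta_i$ and $\eta_i-\xi_i^2=\zeta^2(Y_i-X_i^2)$. We form two kinds of \emph{blocks}, each a sum of ratios of linear forms in $t$.

For each $i$, take the five ratios of $\Phi(\xi_i,\eta_i)$, with numerators and denominators multiplied by $\tau_i$. The denominators have the following coefficients.
\[
\begin{array}{c|ccccc}
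&\tau_i\xi_i&\tau_i(\xi_i-1)&\tau_i(\xi_i+1)&\tau_i(\eta_i-\xi_i)&\tau_i(\eta_i+\xi_i)\\\hline
t_{i0}&2&1&3&2&6\\
t_{i1}&2+\zeta&1+\zeta&3+\zeta&2+3\zeta&6+5\zeta\\
t_{i2}&2+\zeta&1+\zeta&3+\zeta&2+3\zeta+\zeta^2&6+5\zeta+\zeta^2
\end{array}
\]
The entries in each column are within a factor $1+2\zeta=1+\gamma$ of one another.

Next, write the equations $\tau_i=\tau_1$ and the given affine equations as homogeneous linear equations $\ell(t)=0$. For the latter, replace $X_i$, $Y_i$ and $1$ by $t_{i1}+t_{i2}$, $t_{i2}$ and $\tau_1$. Scale each $\ell$ to have coefficients in $[-1/2,1/2]$. With $\Sigma=\sum_i\tau_i$, add the block
\[
\frac{\ell}{\Sigma-\ell}-\frac{\ell}{\Sigma+\ell}=\frac{2\ell^2}{\Sigma^2-\ell^2}.
\]

At any $t\ge0$, the denominators of a block are either all positive or all zero. In the first case the block is \emph{defined}, and its sum is nonnegative. All blocks are defined and zero exactly when the $\tau_i$ are equal and positive and $(X,Y)$ solves the starting problem.

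\emph{Hardness: the share system.} List all the ratios as $N_j/D_j$, for $j=1,\dots,J$. The form $D_j$ has positive coefficients $D_{ja}$ on a set $I_j$ of generators. Both $N_j$ and $D_j$ involve only generators in $I_j$. Choose a rational $M$ larger than every $|N_{ja}/D_{ja}|$. Create a state $(j,a)$ for each $a\in I_j$, and put
\[
q_{a'}(j,a)=D_{ja'},\qquad H_a=\{(j,a):a\in I_j\},\qquad w(j,a)=\frac{M-N_{ja}/D_{ja}}{W},
\]
where $W$ normalizes $w$. Generators with different $i$ have different supports. Those with the same $i$ are non-proportional by the second and fourth columns of the table.

If $D_j(t)>0$, the states of ratio $j$ contribute
\[
\frac1W\sum_{a\in I_j}\left(M-\frac{N_{ja}}{D_{ja}}\right)\frac{D_{ja}t_a}{D_j(t)}=\frac1W\left(M-\frac{N_j(t)}{D_j(t)}\right)
\]
to $F(t)$. Otherwise they contribute zero. Summing block by block gives $F(t)\le JM/W$, with equality exactly when all blocks are defined and zero.

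A solution of the starting problem gives such a $t$, namely $(t_{i0},t_{i1},t_{i2})=(1-X_i,X_i-X_i^2,X_i^2)$. For a state in a block of the first kind, let $b$ be the least entry of its column in the table. For a state in a block of the second kind, let $b=k$. The load of this $t$ lies between $b$ and $(1+\gamma)b$.

Apply Lemma~\ref{lem:real} with $\kappa=1/2$. If the starting problem has a solution, part (ii) gives a feasible policy of utility $JM/(2W)$. Conversely, if a feasible policy reaches this utility, part (i) gives a $t$ with $F(t)\ge JM/W$, and hence a solution. \qed

\end{document}
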